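# The cost of an unknown level in fractionally integrated models: the modified conditional sum-of-squares estimator is second-order minimax but inadmissible

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what it costs, in mean squared error (MSE), not to know the level of a type-II fractional process, and whether the modified conditional sum-of-squares (MCSS) estimator makes this cost as small as possible. We expand the excess MSE uniformly in the memory parameter, including the boundary value $1/2$. In the stationary region, the conditional sum-of-squares (CSS) estimator loses the equivalent of a multiple of $\log^2T$ observations, and the modification recovers asymptotically one third of them. With Gaussian errors, no estimator recovers uniformly more, up to a bounded number of observations. The MCSS estimator is nevertheless dominated in that region. Average the CSS and MCSS estimators of the memory parameter in the ratio $1:\hat t^{\,2}$, where $\hat t$ is the $t$-ratio of the level. The result has strictly smaller MSE for every level and error variance, once $T$ exceeds a threshold that depends on neither. We also find a weighting that cannot be improved at second order.

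## 1 Introduction

The conditional sum-of-squares (CSS) estimator is a standard way of fitting type-II ARFIMA models. Hualde and Robinson (2011) proved its consistency and asymptotic normality when the level of the series is known. Hualde and Nielsen (2020) obtained the same limit distribution with an estimated level, for memory parameters $d_0\ne1/2$. For stationary Gaussian processes with unknown mean, Takabatake, Yu and Zhang (2025) proved that maximum likelihood is locally asymptotically minimax. To first order, then, an unknown level costs nothing.

Finite samples behave differently. Cheung and Diebold (1994) found by simulation that estimating the level raises both the bias and the mean squared error (MSE) of the estimated memory parameter. The bias was analysed by Lieberman (2005) and Johansen and Nielsen (2016). Kılınç and Massmann (2026), henceforth KM, showed that the part due to the level disappears when the CSS objective is multiplied by a simple deterministic term. Their modified CSS (MCSS) estimator has the same leading bias as the estimator that knows the level. In their simulations, however, its MSE remains visibly larger. We know of no theory for this gap. The closest work is Chan, Huang and Ing (2013), who bound the moments of the CSS estimator with known level and leave higher-order efficiency aside.

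This paper therefore asks whether the modification is the best possible response to an unknown level. Our contributions are the following.

First, we compute the excess MSE of the CSS and MCSS estimators over the estimator with known level. The expansions concern actual moments, do not require Gaussian errors, and hold uniformly across $d_0=1/2$.

Secondly, we prove that with Gaussian errors the excess MSE of the MCSS estimator is unavoidable in the minimax sense, up to $O(T^{-2})$.

Thirdly, we show that in the stationary region it is better to apply only part of the modification, by an amount that depends on the estimated level. The improvement holds whatever the true level is. It is an analogue, for a memory parameter, of Stein's (1964) result on estimating a normal variance. The limiting form of the rule of Brewster and Zidek (1974) gives an improvement that is admissible at second order.

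Section 2 states the results and Section 3 compares them with published simulations. Section 4 concludes. The proofs are in the appendix.

## 2 The risk of the modified conditional sum-of-squares estimator

### 2.1 The model

We observe
$$
x_t=\mu+\Delta_+^{-d}\,\omega(L;\varphi)\epsilon_t,\qquad t=1,\dots,T, \tag{2.1}
$$
where $\Delta_+$ is the truncated difference operator and $\omega(0;\varphi)=1$. Let $\vartheta=(d,\varphi')'$ and $\phi=1/\omega$. A subscript $0$ marks true values, and $D$ denotes the gradient in $\vartheta$. Write
$$
\log\{(1-z)^d\phi(z;\varphi)\}=\sum_{j\ge1}\lambda_j(\vartheta)z^j,\qquad \lambda_j(\vartheta)=-d/j+\beta_j(\varphi).
$$
The asymptotic information matrix is $A=\sum_{j\ge1}D\lambda_jD\lambda_j'$.

**Assumption 2.1.** For $t\le0$, $\epsilon_t=0$. For $t\ge1$, the $\epsilon_t/\sigma_0$ are IID from a fixed distribution with mean zero, variance one and finite moments of all orders.

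**Assumption 2.2.** The parameter space is $\Theta=[d_-,d_+]\times\Phi$, with $\Phi\subset\mathbb R^p$ compact and convex. Moreover:

(i) The $\beta_j$ are infinitely differentiable near $\Phi$. For some $\varrho<1$, $\beta_j$ and each of its derivatives are $O(\varrho^j)$ uniformly on $\Phi$.

(ii) Distinct values of $\varphi\in\Phi$ give distinct functions $\phi(\cdot\,;\varphi)$.

(iii) $A$ is nonsingular on $\Phi$.

The initial condition is the one in KM's main bias theorem. The moment and regularity conditions are stronger than theirs, because we need moments of the estimators themselves. Assumption 2.2 covers the purely fractional model, identified stationary and invertible ARMA dynamics, and the exponential spectrum model.

Throughout, $K$ is a compact subset of the interior of $\Theta$. We call $K$ *stationary* if $d<1/2$ everywhere on it. We put $\ell=\log T$, $e_1=(1,0,\dots,0)'$ and $a=A^{-1}e_1$.

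### 2.2 The three estimators

Let $\mathsf L$ be the $T\times T$ lag matrix and $\iota$ a vector of ones. Define
$$
\Lambda(\vartheta)=\sum_{j=1}^{T-1}\lambda_j(\vartheta)\mathsf L^j,\qquad F=e^{\Lambda},\qquad c=F\iota,\qquad \hat\mu(\vartheta)=\frac{c'Fx}{\|c\|^2}.
$$
Thus $F$ is the matrix of the filter $\phi(L;\varphi)\Delta_+^d$. The three objective functions are
$$
L_0=\tfrac12\|F(x-\mu_0\iota)\|^2,\qquad L^*=\tfrac12\|F(x-\hat\mu\iota)\|^2,\qquad L_m^*=mL^*,
$$
where $m=\|c\|^{2/(T-1)}$ is KM's modification term. Their global minimisers over $\Theta$ are the known-level estimator $\hat\vartheta_{\mu_0}$, the CSS estimator $\hat\vartheta$ and the MCSS estimator $\hat\vartheta_m$. Ties are broken lexicographically. The last objective is equivalent to the Gaussian restricted likelihood of Patterson and Thompson (1971).

Put $g=c/\|c\|$, $h=\log\|c\|$ and $M=I-gg'$. Let subscripts on $h$ and $\Lambda$ denote partial derivatives, and define
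$$
k_i=M(\Lambda_i+\Lambda_i')g,\qquad V=(k_i'k_j)_{i,j},\qquad S_T=T^{-1}A^{-1}Dh .
$$
The vector $S_T$ is KM's exact score bias. We write $\dot S_T$ for its Jacobian matrix. Finally, let $\Omega_T$ have entries
$$
\Omega_{T,ij}=2h_ih_j+V_{ij}+\mathrm{cum}_4\sum_{t=1}^Tg_t^2(h_ig_t+k_{it})(h_jg_t+k_{jt}), \tag{2.2}
$$
where $\mathrm{cum}_4$ is the fourth cumulant of $\epsilon_1/\sigma_0$.

### 2.3 Asymptotic mean squared errors

For any estimator, write $\operatorname{MSE}(\bar\vartheta)=E(\bar\vartheta-\vartheta_0)(\bar\vartheta-\vartheta_0)'$. Let $B_T=E\hat\vartheta_{\mu_0}-\vartheta_0$ be the bias with known level. In the statements below, functions of $\vartheta$ are evaluated at $\vartheta_0$.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. Uniformly in $\vartheta_0\in K$, $\mu_0$ and $\sigma_0$, we have $B_T=O(T^{-1})$ and*
$$
\operatorname{MSE}(\hat\vartheta_m)=\operatorname{MSE}(\hat\vartheta_{\mu_0})+T^{-2}A^{-1}\Omega_TA^{-1}+O(\ell^3T^{-5/2}), \tag{2.3}
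$$
$$
\begin{aligned}
\operatorname{MSE}(\hat\vartheta)=\operatorname{MSE}(\hat\vartheta_m)&+S_TS_T'+S_TB_T'+B_TS_T'\\
&+T^{-1}(\dot S_TA^{-1}+A^{-1}\dot S_T')+O(\ell^3T^{-5/2}).
\end{aligned}\tag{2.4}
$$

The set $K$ may contain values of $d$ on both sides of $1/2$. The leading terms take a simple form.

**Corollary 2.1.** *Let Assumptions 2.1 and 2.2 hold and fix an interior $\vartheta_0$. If $d_0\le1/2$, then*
$$
\begin{aligned}
\operatorname{MSE}(\hat\vartheta_m)-\operatorname{MSE}(\hat\vartheta_{\mu_0})&=\kappa_m\,\ell^2T^{-2}aa'+O(\ell T^{-2}),\\
\operatorname{MSE}(\hat\vartheta)-\operatorname{MSE}(\hat\vartheta_{\mu_0})&=\kappa\,\ell^2T^{-2}aa'+O(\ell T^{-2}),
\end{aligned}
$$
*where $(\kappa_m,\kappa)=(2,3)$ for $d_0<1/2$ and $(\kappa_m,\kappa)=(5/6,17/12)$ for $d_0=1/2$. If $d_0>1/2$, both differences are $O(T^{-2})$.*

Three remarks are in order. First, the modification recovers asymptotically one third of the loss in the stationary region and $7/17$ of it at the boundary. These fractions depend on neither the short-run dynamics nor the error distribution.

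Secondly, the constants 2 and 3 have a simple origin. Let $\xi=g'\epsilon/\sigma_0$ be the standardised error of $\hat\mu(\vartheta_0)$. For $d_0<1/2$, the proof shows that
$$
\hat\vartheta-\hat\vartheta_{\mu_0}\approx\xi^2S_T,\qquad \hat\vartheta_m-\hat\vartheta_{\mu_0}\approx(\xi^2-1)S_T .
$$
The modification removes the mean of an approximately $\chi^2_1$ variable and leaves its variance.

Thirdly, dividing the excess MSE for $d$ by $a_1/T^2$ expresses it in observations, as in Hodges and Lehmann (1970). In the stationary purely fractional model, CSS loses about $18\pi^{-2}\log^2T$ observations and MCSS about $12\pi^{-2}\log^2T$. In the same model with $d_0=1$, (2.2) gives $\Omega_T\to\pi^2/6=A$, so MCSS loses one observation.

### 2.4 A lower bound

The next theorem shows that the remaining loss cannot be recovered uniformly. It applies to every measurable function of the data.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold with Gaussian errors and fixed $\sigma_0$. Let $U$ be a closed ball of positive radius in the interior of $\Theta$. There is a constant $C$ such that, for all large $T$ and every estimator $\check d$,*
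$$
\sup_{\vartheta_0\in U,\ \mu_0\in\mathbb R}\{\operatorname{MSE}(\check d)-\operatorname{MSE}(\hat d_m)\}\ge-CT^{-2}.
$$
*If $U$ is stationary, $\mathbb R$ may be replaced by any fixed interval of positive length.*

In the stationary region, the MCSS estimator is therefore minimax at the order $\ell^2T^{-2}$, and the CSS estimator is not. This remains so if $\sigma_0$ is known and the level is known to lie in a short interval.

### 2.5 A dominating estimator

Fix any number $\mu_*$, for instance zero. The $t$-ratio of the level and its noncentrality are
$$
\hat t=\frac{\|c(\hat\vartheta_m)\|\{\hat\mu(\hat\vartheta_m)-\mu_*\}}{\hat\sigma},\qquad \nu=\frac{\|c(\vartheta_0)\|(\mu_0-\mu_*)}{\sigma_0},
$$
where $\hat\sigma^2=2L^*(\hat\vartheta_m)/(T-1)$. Call $w:\mathbb R\to\mathbb R$ a *weight* if it has three continuous derivatives and $|w^{(j)}(z)|\le C(1+|z|)^{-2-j}$ for $0\le j\le3$. Define
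$$
\hat\vartheta_w=\hat\vartheta_m+w(\hat t)(\hat\vartheta-\hat\vartheta_m),
$$
with $w(\hat t)=0$ if $\hat\sigma=0$. With $Z$ standard normal, put
$$
\rho_w(\nu)=E\{w(Z+\nu)^2+2(Z+\nu)w'(Z+\nu)\}.
$$

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold and let $K$ be stationary.*

*(a) For every weight $w$, uniformly in $\vartheta_0\in K$, $\mu_0\in\mathbb R$ and $\sigma_0>0$,*
$$
\operatorname{MSE}(\hat\vartheta_w)-\operatorname{MSE}(\hat\vartheta_m)=\frac{\ell^2}{T^2}\left\{\rho_w(\nu)\,aa'+\frac{o(1)}{1+\nu^2}\right\}.
$$

*(b) Let*
$$
\tilde d=\frac{\hat d+\hat t^{\,2}\hat d_m}{1+\hat t^{\,2}}.
$$
*There are $\eta>0$ and $T_0$ such that, for all $T\ge T_0$, $\vartheta_0\in K$, $\mu_0\in\mathbb R$ and $\sigma_0>0$,*
$$
\operatorname{MSE}(\tilde d)\le\operatorname{MSE}(\hat d_m)-\frac{\eta\,\ell^2}{T^2(1+\nu^2)}.
$$

*(c) Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, positive below $1/2$ and zero elsewhere. Then (b) also holds for $\tilde d_\chi=\hat d_m+\chi(\hat d_m)(\tilde d-\hat d_m)$. Moreover, on every $K$, stationary or not, $\operatorname{MSE}(\tilde d_\chi)\le\operatorname{MSE}(\hat d_m)+o(\ell^2T^{-2})$ uniformly in $\vartheta_0$, $\mu_0$ and $\sigma_0$.*

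Two features of this result deserve comment. First, $\mu_*$ need not be a good guess. A poor guess makes the gain small, as Theorem 2.2 requires, but never turns it into a loss. This is why the factor $(1+\nu^2)^{-1}$ in the remainder matters.

Secondly, $\hat t$ carries information about the error in $\hat d_m$. If $\hat d_m$ is too large, the standard error of the level is overstated by a factor of about $T^{\hat d_m-d_0}$, and $|\hat t|$ tends to be small. Moving towards the downward biased CSS estimate is then the right response.

### 2.6 Relationship with variance estimation

At the lowest frequency, $d$ acts as a logarithmic scale parameter. This links Theorem 2.3 to Stein (1964), who improved the usual estimator of a normal variance by using the sample mean. Smooth improvements are due to Strawderman (1974) and Brewster and Zidek (1974). The large-sample form of the latter rule suggests the weight
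$$
w_*(z)=e^{-z^2/2}\Big/\int_0^1e^{-\alpha^2z^2/2}\,d\alpha .
$$
Taniguchi and Hirukawa (2005) study a different Stein effect under long memory, in which the parameter of interest is a vector mean.

**Theorem 2.4.** *(a) $\rho_{w_*}(0)=0$, and $\rho_{w_*}(\nu)<0$ for $\nu\ne0$.*

*(b) Let the conditions of Theorem 2.2 hold with $U$ stationary. For a sequence of estimators $\check d$, put $\mathcal E_T=T^2\ell^{-2}\{\operatorname{MSE}(\check d)-\operatorname{MSE}(\hat d_{w_*})\}$. There is no such sequence for which*
$$
\limsup_{T\to\infty}\sup_{\vartheta_0\in U,\ \nu\in\mathbb R}\mathcal E_T\le0\qquad\text{and}\qquad\limsup_{T\to\infty}\sup_{\vartheta_0\in U,\ \nu\in J}\mathcal E_T<0
$$
*for some interval $J$ of positive length.*

Thus, at the order $\ell^2T^{-2}$, the estimator $\hat d_{w_*}$ improves on the MCSS estimator and is both minimax and admissible.

## 3 Simulation evidence

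We have run no new simulations. The following values of $100\times$MSE are from KM's Table 4, for the ARFIMA$(1,d,0)$ model with $\varphi_0=-0.5$ and $T=256$.

| $d_0$ | known level | MCSS | CSS |
|---|---|---|---|
| 0 | 0.39 | 0.45 | 0.54 |
| 0.5 | 0.39 | 0.43 | 0.50 |
| 1 | 0.39 | 0.39 | 0.40 |

The losses are ordered as in Corollary 2.1. At $d_0=0$, KM's approximation to the first entry of $S_T$ is $-0.016$. The main term $2S_TS_T'$ in (2.3) then gives a gap of $0.05$ between MCSS and the known-level estimator, against $0.06$ in the table. With their simulated known-level bias of $-0.009$, the first three added terms in (2.4) give a further $0.05$, against $0.09$. At this sample size the terms involving $B_T$ are as large as $S_TS_T'$, and the modification recovers more than its limiting share of one third.

## 4 Discussion and outlook

An unknown level causes a bias, which KM's modification removes, and a loss of information, which cannot be removed uniformly. In the stationary region the second costs asymptotically twice as much as the first. The modification is optimal in the minimax sense, but a data-dependent fraction of it does better at every level.

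The results have limits. First, we have not quantified $T_0$ in Theorem 2.3. It may be very large, since some neglected terms are smaller only by a logarithmic factor, so we make no claim for short series. Secondly, Theorems 2.2 and 2.4(b) assume Gaussian errors. Thirdly, unobserved pre-sample values and the weakest sufficient moment conditions are not treated.

## References

Avram, F. (1988). On bilinear forms in Gaussian random variables and Toeplitz matrices. *Probability Theory and Related Fields* 79, 37–45.

Bercu, B. and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 1848–1869.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22, 22–42.

Brewster, J. F. and J. V. Zidek (1974). Improving on equivariant estimators. *Annals of Statistics* 2, 21–38.

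Chan, N. H., S.-F. Huang and C.-K. Ing (2013). Moment bounds and mean squared prediction errors of long-memory time series. *Annals of Statistics* 41, 1268–1298.

Cheung, Y.-W. and F. X. Diebold (1994). On maximum likelihood estimation of the differencing parameter of fractionally-integrated noise with unknown mean. *Journal of Econometrics* 62, 301–316.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hodges, J. L. and E. L. Lehmann (1970). Deficiency. *Annals of Mathematical Statistics* 41, 783–801.

Hualde, J. and M. Ø. Nielsen (2020). Truncated sum of squares estimation of fractional time series models with deterministic trends. *Econometric Theory* 36, 751–772.

Hualde, J. and P. M. Robinson (2011). Gaussian pseudo-maximum likelihood estimation of fractional time series models. *Annals of Statistics* 39, 3152–3181.

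Johansen, S. and M. Ø. Nielsen (2016). The role of initial values in conditional sum-of-squares estimation of nonstationary fractional time series models. *Econometric Theory* 32, 1095–1139.

Kılınç, M. R. and M. Massmann (2026). The modified conditional sum-of-squares estimator for fractionally integrated models. *Journal of Econometrics*, accepted manuscript. arXiv:2404.12882.

Lieberman, O. (2005). On plug-in estimation of long memory models. *Econometric Theory* 21, 431–454.

Patterson, H. D. and R. Thompson (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika* 58, 545–554.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Annals of the Institute of Statistical Mathematics* 16, 155–160.

Strawderman, W. E. (1974). Minimax estimation of powers of the variance of a normal population under squared error loss. *Annals of Statistics* 2, 190–198.

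Takabatake, T., J. Yu and C. Zhang (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.

Taniguchi, M. and J. Hirukawa (2005). The Stein–James estimator for short- and long-memory Gaussian processes. *Biometrika* 92, 737–746.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5, 302–305.

## A Appendix

By rescaling we take $\sigma_0=1$. All bounds are for large $T$ and are uniform in $\vartheta_0\in K$ and $\mu_0$. The constant $C$ may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

We write $X=\mathcal O(b_T)$ if $E\|X\|^n\le C_nb_T^n$ for every $n$. Such bounds multiply, by Hölder's inequality. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-n})$ for every $n$.

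If $X=\mathcal O(T^C)$, the complement of such an event contributes negligibly to every moment of $X$. Since $\|\Lambda\|\le C\ell$ and $\|F^{\pm1}\|\le T^C$ on $\Theta$, this applies to all estimators and expansion terms below that do not involve $\nu$. We may therefore derive their expansions on events that hold w.o.p. Terms involving $\nu$ are checked separately.

### A.1 Derivatives of the objective functions

Polynomials in $\mathsf L$ commute. Put $G(\vartheta)=\exp\{\Lambda(\vartheta)-\Lambda(\vartheta_0)\}$, so that $F(\vartheta)(x-\mu_0\iota)=G(\vartheta)\epsilon$. Define
$$
\xi(\vartheta)=g(\vartheta)'G(\vartheta)\epsilon,\qquad r(\vartheta)=\xi D\xi-Dh .
$$
Then $L^*=L_0-\xi^2/2$ and $DL^*=DL_0-r-Dh$. From $\partial_ig=M\Lambda_ig$ we obtain
$$
h_i=g'\Lambda_ig,\qquad h_{ij}=k_i'\Lambda_jg+g'\Lambda_{ij}g. \tag{A.1}
$$
At $\vartheta_0$, with $Y_i=k_i'\epsilon$,
$$
\partial_iL_0=\epsilon'\Lambda_i\epsilon,\qquad D\xi=\xi Dh+Y,\qquad r=(\xi^2-1)Dh+\xi Y. \tag{A.2}
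$$
Since $k_i'g=0$, we have $Er=0$ and $\operatorname{Var}r=\Omega_T$.

The $\Lambda_i$ are strictly lower triangular. Hence $EDL_0=0$ and
$$
\operatorname{Var}DL_0=ED^2L_0=\mathcal I:=\sum_{j<T}(T-j)D\lambda_jD\lambda_j'=TA+O(\ell). \tag{A.3}
$$
Similarly, $\partial_k\mathcal I=T\partial_kA+O(\ell)$. Finally, $\Lambda_1=-H$, where $H=\sum_j\mathsf L^j/j$ and $\|H\|\le1+\ell$. All other derivatives of $\Lambda$ have bounded norm.

### A.2 Preliminary results

Write $Q(R)=\epsilon'R\epsilon-\operatorname{tr}R$, and call $\|R\|_F$ the *size* of this form.

**Lemma A.1.** *For deterministic $b$ and $R$, $b'\epsilon=\mathcal O(\|b\|)$ and $Q(R)=\mathcal O(\|R\|_F)$. If $R_1$ has zero diagonal, then $EQ(R_1)Q(R_2)=\operatorname{tr}R_1(R_2+R_2')$ and*
$$
|EQ(R_1)Q(R_2)Q(R_3)|\le C\|R_1\|\,\|R_2\|_F\|R_3\|_F .
$$

*Proof.* The first two bounds are Whittle's (1960) inequalities, and the covariance follows by direct expansion.

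For the last bound, symmetrise the matrices and split each form into its diagonal and off-diagonal parts. A product has mean zero unless each index occurs in at least two factors. The expectation is therefore a fixed linear combination of
$$
\operatorname{tr}R_1R_2^\circ R_3^\circ,\quad\sum_{s,t}R_{1,st}R_{2,st}R_{3,st},\quad\sum_{s,t}R_{1,st}R_{2,st}R_{3,ss},\quad\sum_{s,t}R_{1,st}R_{2,ss}R_{3,tt},
$$
and the third expression with $R_2$ and $R_3$ exchanged. Here $R^\circ$ is the off-diagonal part of $R$. Each is at most $\|R_1\|\|R_2\|_F\|R_3\|_F$ in absolute value. ∎

**Lemma A.2.** *Let $\alpha$ be a multi-index and $\mathcal N=\{\vartheta:\|\vartheta-\vartheta_0\|\le1/\ell\}$.*

*(i) The matrix of the quadratic form $\partial^\alpha L_0(\vartheta_0)$ has Schatten $n$-norm $O(T^{1/n})$ for each $n\ge1$. In particular, the form has mean $O(T)$ and, after centring, size $O(T^{1/2})$.*

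*(ii) $\sup_{\mathcal N}|\partial^\alpha L_0|=\mathcal O(T)$ and $\sup_{\mathcal N}|\partial^\alpha\xi|=\mathcal O(\ell^{|\alpha|})$. For $\alpha\ne0$, $\sup_{\mathcal N}|\partial^\alpha h|=O(\ell^{|\alpha|})$.*

*Proof.* We have $\partial^\alpha G=GP_\alpha$, where $P_\alpha$ is a polynomial in $H$ of degree at most $|\alpha|$. Its coefficients are lower triangular Toeplitz matrices with bounded symbols.

A $T\times T$ Toeplitz matrix with symbol $f$ has Schatten $n$-norm at most $T^{1/n}\|f\|_{L^n}$ (Avram, 1988). Powers of $\log(1-z)$ lie in every $L^n$ on the unit circle, so $P_\alpha$ has Schatten $n$-norm $O(T^{1/n})$. The matrix in (i) is a linear combination of products $P_\beta'P_\gamma$, and Hölder's inequality proves (i).

On $\mathcal N$ we have $\|G^{\pm1}\|\le C$. Hence $|\partial^\alpha L_0|\le C\sum_{j\le|\alpha|}\|H^j\epsilon\|^2=\mathcal O(T)$.

The vector $c(\vartheta)/\|c(\vartheta_0)\|=G(\vartheta)g(\vartheta_0)$ has norm between $1/C$ and $C$, and its derivatives are $O(\ell^{|\alpha|})$. This gives the bound for $h$ and shows that $\|\partial^\alpha(G'g)\|=O(\ell^{|\alpha|})$. By Lemma A.1, each derivative of $v\mapsto\xi(\vartheta_0+v/\ell)$ is $\mathcal O(1)$ at each point of the unit ball, uniformly in the point. Sobolev's embedding on that ball gives the bound on the supremum. ∎

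The next lemma confines the estimators to $\mathcal N$. Its proof makes no distinction between values of $d_0$.

**Lemma A.3.** *Each of $\hat\vartheta_{\mu_0}$, $\hat\vartheta$ and $\hat\vartheta_m$ lies within $CT^{-3/8}$ of $\vartheta_0$ w.o.p.*

*Proof.* Write $G=\sum_jG_j\mathsf L^j$, with scalar $G_j$ and $G_0=1$. For $\vartheta\in\Theta$, $|b|\le T$ and fixed $i\ge0$, put
$$
v_i=\sum_{j>i}G_j\mathsf L^j\epsilon-bc(\vartheta).
$$
The entry $v_{it}$ depends only on the $\epsilon_s$ with $s<t-i$. As in Bercu and Touati (2008), the inequality $e^{z-z^2/2}\le1+z+z^2/2$ and successive conditioning give, for every real $\eta$,
$$
E\exp\Big\{\eta\,v_i'\mathsf L^i\epsilon-\tfrac12\eta^2\sum_{t>i}v_{it}^2(\epsilon_{t-i}^2+1)\Big\}\le1 .
$$
Apply Markov's inequality for $\eta=\pm2^{-n}$, $0\le n\le T$, and for $(\vartheta,b)$ on a grid whose mesh is a large negative power of $T$. There are polynomially many choices. Hence w.o.p. we have $\max_t|\epsilon_t|\le T^{1/10}$ and, for all these choices,
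$$
|v_i'\mathsf L^i\epsilon|\le|\eta|T^{1/5}\|v_i\|^2+\ell^2/|\eta| .
$$
On this event $v_i$ has norm and Lipschitz constant at most $T^C$. Choose $|\eta|$ within a factor two of $T^{-1/10}/(1+\|v_i\|)$, and pass from the grid to all points. This gives
$$
|v_i'\mathsf L^i\epsilon|\le T^{1/8}(1+\|v_i\|)\quad\text{for all }(\vartheta,b). \tag{A.4}
$$

Now let $\vartheta$ be one of the estimators. Take $b=0$ if the level is known and $b=\hat\mu(\vartheta)-\mu_0$ otherwise. The residual vector is $\epsilon+v_0$. Since $1\le\|c\|\le T^C$, we have $1\le m\le1+C\ell/T$ on $\Theta$. Comparison with $\vartheta_0$ therefore gives, w.o.p.,
$$
\|\epsilon+v_0\|^2\le\|\epsilon\|^2+C\ell .
$$
The first residual is $\epsilon_1-b$, so $|b|\le T$. Then (A.4) yields $\|v_0\|\le CT^{1/8}$.

Suppose that $\|v_{i-1}\|\le CT^{1/8}$. Take the inner product of $v_{i-1}=G_i\mathsf L^i\epsilon+v_i$ with $\mathsf L^i\epsilon$, whose squared norm lies in $[T/2,2T]$ w.o.p. By (A.4),
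$$
|G_i|T/2\le CT^{5/8}(1+|G_i|).
$$
Hence $|G_i|\le CT^{-3/8}$ and $\|v_i\|\le CT^{1/8}$. By induction this holds for each fixed $i\ge1$. The difference $\lambda_j(\vartheta)-\lambda_j(\vartheta_0)$ is a polynomial in $G_1,\dots,G_j$ without constant term, so it too is $O(T^{-3/8})$.

It remains to find $n$ such that $\|\vartheta-\bar\vartheta\|\le n\max_{j\le n}|\lambda_j(\vartheta)-\lambda_j(\bar\vartheta)|$ on $\Theta^2$. If there were none, we could take a convergent sequence of violating pairs with $n\to\infty$. Distinct limits would share all $\lambda_j$, hence $d=-\lim j\lambda_j$ and $\phi$, contrary to Assumption 2.2(ii). Equal limits would yield a unit vector orthogonal to every $D\lambda_j$, contrary to Assumption 2.2(iii). ∎

**Lemma A.4.** *(i) On a stationary $K$, $Dh=-\ell e_1+O(1)$, $V=O(1)$, $D^2h=O(1)$ and $\max_t|g_t|=O(T^{-\eta})$ for some $\eta>0$.*

*(ii) If $d=1/2$, then $\max_tg_t^2=O(1/\ell)$ and*
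$$
Dh=-\tfrac12\ell e_1+O(1),\qquad V=\tfrac13\ell^2e_1e_1'+O(\ell),\qquad D^2h=\tfrac16\ell^2e_1e_1'+O(\ell).
$$

*(iii) For fixed $d>1/2$, $Dh$, $V$ and $D^2h$ are bounded.*

*Proof.* The sequence $c_t$ is the convolution of the coefficients of $(1-z)^{d-1}$ with those of $\phi$, which decay geometrically. For $d\le1/2$, Stirling's formula gives
$$
c_t=\frac{\phi(1;\varphi)}{\Gamma(1-d)}\,t^{-d}\{1+O(1/t)\}. \tag{A.5}
$$
Thus $\|c\|^2$ has exact order $\sum_{t\le T}t^{-2d}$, and $|c_s-c_t|\le C|s-t|t^{-d-1}$ for $t/2\le s\le2t$. Splitting the sums at $s=t/2$ and $s=2t$, respectively, we find
$$
\begin{aligned}
(Hc)_t&=\sum_{s<t}\frac{c_s}{t-s}=c_t\log t+O(t^{-d}),\\
(H'c)_t&=\sum_{t<s\le T}\frac{c_s}{s-t}=c_t\log\min(t,T-t+1)+O\Big(t^{-d}+\sum_{t<s\le T}s^{-d-1}\Big).
\end{aligned}
$$
The last sum is $O(t^{-d})$ if $d\ge1/4$ and $O(T^{1/4-d}t^{-1/4})$ otherwise. Replacing the minimum by $t$ affects only entries with $t>T/2$, each by $O(T^{-d}\log\{T/(T-t+1)\})$. All these errors have sum of squares $O(\|c\|^2)$. Hence $Hg$ and $H'g$ both lie within distance $O(1)$ of the vector $\tilde g$ with entries $g_t\log t$.

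Let $\bar\ell=g'\tilde g$ and $v=\|M\tilde g\|^2$. These are the mean and variance of $\log t$ under the weights $g_t^2$. By (A.1) and the definition of $k_i$,
$$
Dh=-\bar\ell e_1+O(1),\quad V=4ve_1e_1'+O(1+\sqrt v),\quad D^2h=2ve_1e_1'+O(1+\sqrt v).
$$
On a stationary $K$, (A.5) gives $\sum_tg_t^2\log^2(T/t)=O(1)$. At $d=1/2$ it gives $\bar\ell=\ell/2+O(1)$ and $v=\ell^2/12+O(\ell)$. It also gives the bounds on $g_t$. This proves (i) and (ii).

For $d>1/2$ we have $|c_t|\le Ct^{-d}$, so $\sum|c_t|^n$ is bounded for some $n\in(1,2)$. By Young's convolution inequality, $\|Hc\|$ and $\|H'c\|$ are bounded. Since $\|c\|\ge1$, (iii) follows. ∎

### A.3 Approximation of the estimators

Write $u_0=\hat\vartheta_{\mu_0}-\vartheta_0$, $u_m=\hat\vartheta_m-\vartheta_0$, $\delta=\hat\vartheta_m-\hat\vartheta_{\mu_0}$ and $\gamma=\hat\vartheta-\hat\vartheta_m$. At $\vartheta_0$, let $\dot r$ be the Jacobian matrix of $r$ and put
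$$
y=-\mathcal I^{-1}DL_0,\qquad q=\|\epsilon\|^2/T-1,\qquad W=D^2L_0-\mathcal I+\sum_ky_kE(\partial_kD^2L_0).
$$

**Lemma A.5.** *We have $u_0=y+y^{(2)}+\mathcal O(T^{-3/2})$, where each entry of $y^{(2)}$ is a sum $\sum_ky_kQ_k$ with forms $Q_k$ of size $O(T^{-1/2})$. Furthermore,*
$$
\mathcal I\delta=r+\dot ry-qDh-W\mathcal I^{-1}r+\mathcal O(\ell^3/T), \tag{A.6}
$$
$$
\mathcal I\gamma=Dh+(D^2h)y+qDh-W\mathcal I^{-1}Dh+\mathcal O(\ell^3/T). \tag{A.7}
$$

*Proof.* By Lemma A.3, w.o.p. the estimators lie in $\mathcal N$ and satisfy
$$
DL_0(\hat\vartheta_{\mu_0})=0,\qquad DL^*(\hat\vartheta)=0,\qquad DL^*(\hat\vartheta_m)=-\hat\sigma^2Dh(\hat\vartheta_m).
$$
By Lemma A.2, $DL_0=\mathcal O(\ell)$ at each of them. Taylor's formula shows that each estimation error $u$ satisfies
$$
\mathcal I(u-y)=\mathcal O(T^{1/2})\|u\|+\mathcal O(T)\|u\|^2+\mathcal O(\ell).
$$
Inserting $u=\mathcal O(T^{-3/8})$ gives $u=\mathcal O(T^{-1/2})$, and inserting this gives $u=y+\mathcal O(\ell/T)$.

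For $u_0$ the last term is absent, so $u_0=y+\mathcal O(1/T)$. One further term in Taylor's formula gives the first claim, with
$$
y^{(2)}=-\mathcal I^{-1}\Big\{D^2L_0-\mathcal I+\tfrac12\sum_ky_kE(\partial_kD^2L_0)\Big\}y .
$$

On the segment between any two of the estimators, $D^2L_0$ and $D^2L^*$ both equal $\mathcal I+W+\mathcal O(\ell^2)$. Subtracting the first-order conditions gives
$$
\begin{aligned}
\{\mathcal I+W+\mathcal O(\ell^2)\}\delta&=r(\hat\vartheta_m)-(\hat\sigma^2-1)Dh(\hat\vartheta_m),\\
\{\mathcal I+W+\mathcal O(\ell^2)\}\gamma&=\hat\sigma^2Dh(\hat\vartheta_m).
\end{aligned}
$$
By Lemma A.2, $\hat\sigma^2=1+q+\mathcal O(1/T)$, while
$$
r(\hat\vartheta_m)=r+\dot ry+\mathcal O(\ell^3/T),\qquad Dh(\hat\vartheta_m)=Dh+(D^2h)y+\mathcal O(\ell^3/T).
$$
We already know that $\delta$ and $\gamma$ are $\mathcal O(\ell/T)$. It follows that $\delta-\mathcal I^{-1}r$ and $\gamma-\mathcal I^{-1}Dh$ are $\mathcal O(\ell^2T^{-3/2})$. Using this in $W\delta$ and $W\gamma$ proves (A.6) and (A.7). ∎

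### A.4 Proof of the main results

#### A.4.1 Proof of Theorem 2.1 and Corollary 2.1

We first establish the identities
$$
E(ry')=-(E\dot r)\mathcal I^{-1},\qquad E(Wy_l)=\sum_k(\mathcal I^{-1})_{kl}\,\partial_k\mathcal I,\qquad E(qy)=0. \tag{A.8}
$$
The entries of $y$ are forms with zero diagonal. By Lemma A.1, the third identity holds, and the terms in the other two do not depend on the error distribution. We may therefore verify these for Gaussian errors. Since $\det F=1$, the density of $x$ is then $(2\pi)^{-T/2}e^{-L_0(\vartheta)}$. Differentiating $E_\vartheta r(\vartheta)=0$ and $E_\vartheta D^2L_0(\vartheta)=\mathcal I(\vartheta)$ gives
$$
E\dot r=E(r\,DL_0'),\qquad\partial_k\mathcal I=E(\partial_kD^2L_0)-E(D^2L_0\,\partial_kL_0).
$$
Together with $Eyy'=\mathcal I^{-1}$, this proves (A.8).

By Lemma A.5,
$$
\begin{aligned}
\mathcal I\,E(\delta u_0')={}&E(ry')+(E\dot r)\mathcal I^{-1}-Dh\,E(qy')\\
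&+E(ry^{(2)\prime})+E\{(\dot r-E\dot r)yy'\}-E(W\mathcal I^{-1}ry')+O(\ell^3T^{-3/2}).
\end{aligned}
$$
The first line vanishes by (A.8). The entries of $y$, $r$, $\dot r-E\dot r$ and $W$ are forms of size $O(T^{-1/2})$, $O(\ell)$, $O(\ell^2)$ and $O(T^{1/2})$, respectively. The matrices defining $y$ have spectral norm $O(\ell/T)$. By Lemma A.1, each expectation in the second line is therefore $O(\ell^3T^{-3/2})$. Hence
$$
E\delta u_0'=O(\ell^3T^{-5/2}),\qquad E\delta\delta'=\mathcal I^{-1}\Omega_T\mathcal I^{-1}+O(\ell^3T^{-5/2}),
$$
the second relation coming directly from (A.6). Since $u_m=u_0+\delta$, (A.3) gives (2.3).

Lemma A.5 also gives $B_T=O(1/T)$ and $Eu_m=B_T+O(\ell^2T^{-3/2})$. Put $S=\mathcal I^{-1}Dh$. The $k$th column of its Jacobian matrix $\dot S$ is $\mathcal I^{-1}\{\partial_kDh-(\partial_k\mathcal I)S\}$. By (A.7) and (A.8),
$$
E\gamma u_m'=SB_T'+\dot S\mathcal I^{-1}+O(\ell^3T^{-5/2}),\qquad E\gamma\gamma'=SS'+O(\ell^3T^{-5/2}).
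$$
Replacing $\mathcal I$ by $TA$ costs $O(\ell^3T^{-3})$, which proves (2.4).

For the corollary, note that $T\dot S_T=A^{-1}D^2h+O(\|Dh\|)$. The sum in (2.2) is at most $C(\|Dh\|^2+\|V\|)\max_tg_t^2$ in absolute value. Now apply Lemma A.4. For $d_0<1/2$ it gives $\kappa_m=2$ and $\kappa-\kappa_m=1$. For $d_0=1/2$ it gives $\kappa_m=\frac12+\frac13$ and $\kappa-\kappa_m=\frac14+\frac13$. For $d_0>1/2$, all terms are $O(T^{-2})$. ∎

#### A.4.2 Proof of Theorem 2.2

For Gaussian errors and symmetric matrices, $EQ(R_1)Q(R_2)Q(R_3)=8\operatorname{tr}R_1R_2R_3$. Lemma A.2(i) with $n=3$ therefore gives $Eyy^{(2)\prime}=O(T^{-2})$. By Lemma A.5, $\operatorname{MSE}(\hat\vartheta_{\mu_0})=\mathcal I^{-1}+O(T^{-2})$. With $b=\mathcal I^{-1}e_1$, (2.3) becomes
$$
\operatorname{MSE}(\hat d_m)=b_1+b'\Omega_Tb+O(T^{-2}). \tag{A.9}
$$

We use the van Trees argument (Gill and Levit, 1995) after integrating out the level. Give $\vartheta$ a smooth prior density $\varpi$ supported in $U$, with $\int\|D\varpi\|^2/\varpi<\infty$. Given $\vartheta$, put a prior on $\nu$, and let $f_\vartheta$ be the density of $\nu+Z$. Define
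$$
\zeta(\vartheta)=\|c(\vartheta)\|\{\hat\mu(\vartheta)-\mu_*\}.
$$
At the true value, $\zeta=\xi+\nu$ and, by (A.2), $D\zeta=\zeta Dh+Y$.

The density of $x$ given $\vartheta$ is $p_\vartheta=(2\pi)^{-(T-1)/2}e^{-L^*}f_\vartheta(\zeta)$. Its score is
$$
-(DL_0-r)+\psi,\qquad\psi=Dh+D\{\log f_\vartheta(\zeta(\vartheta))\}.
$$
The $i$th entry of $DL_0-r$ is $\epsilon'M\Lambda_iM\epsilon+h_i$. This and $Y$ are functions of $M\epsilon$, which is independent of $(\xi,\nu)$. As $E(r\mid M\epsilon)=0$, the variance of $DL_0-r$ is $\mathcal I-\Omega_T$. For both priors used below, the explicit formula for $\psi$ shows that $E(\psi\mid M\epsilon)=0$ and that $\Xi=\operatorname{Var}\psi$ is finite. The score then has mean zero and variance $\mathcal I-\Omega_T+\Xi$.

We may assume $\check d\in[d_-,d_+]$, since projection does not increase the risk. Put $X=\operatorname{div}(b\varpi p_\vartheta)/(\varpi p_\vartheta)$. Under the joint law, integration by parts in $\vartheta$ gives $E(\check d-d)X=\int b_1\varpi$. Since $b$ and its derivatives are $O(1/T)$,
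$$
EX^2=\int b'(\mathcal I-\Omega_T+\Xi)b\,\varpi+O(T^{-2}).
$$
Now use $(\check d-d)^2\ge2(\check d-d)X-X^2$, $b'\mathcal Ib=b_1$ and (A.9). Writing $\langle\cdot\rangle$ for the prior average, we obtain
$$
\langle\operatorname{MSE}(\check d)-\operatorname{MSE}(\hat d_m)\rangle\ge-\int b'\Xi b\,\varpi-CT^{-2}. \tag{A.10}
$$

Take $\mu\sim N(\mu_*,\tau^2)$ with $\tau=\ell/\min_U\|c\|$. Then $f_\vartheta$ is the $N(0,1/\alpha)$ density, where $\alpha=(1+\tau^2\|c\|^2)^{-1}\le\ell^{-2}$. From $D\log\alpha=-2(1-\alpha)Dh$ we get
$$
\psi=\alpha(1-\alpha\zeta^2)Dh-\alpha\zeta Y,\qquad\Xi=2\alpha^2DhDh'+\alpha V .
$$
As $Dh=O(\ell)$ and $V=O(\ell^2)$, $\Xi$ is bounded, and (A.10) proves the first claim.

If $U$ is stationary, $\tau$ decays like a power of $T$ by (A.5). Take $\mu_*$ to be the midpoint of the given interval. The prior mass outside the interval is $o(T^{-2})$ and the risks are bounded, so the second claim follows. ∎

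#### A.4.3 Proof of Theorem 2.3

*Proof of (a).* The difference of the two MSE matrices is
$$
E\{w(\hat t)^2\gamma\gamma'\}+E\{w(\hat t)(\gamma u_m'+u_m\gamma')\}. \tag{A.11}
$$
By Lemmata A.4(i) and A.5,
$$
\gamma=S_T+\mathcal O(\ell T^{-3/2}),\qquad u_m=y+(\xi^2-1)S_T+\mathcal O(1/T). \tag{A.12}
$$
Put $n_\nu=1+\nu^2$ and
$$
f(z)=n_\nu w(z+\nu),\qquad f_1(z)=n_\nu(z+\nu)w'(z+\nu).
$$
Since $n_\nu\le2(1+z^2)\{1+(z+\nu)^2\}$, the functions $f,f',f'',f''',f_1,f_1'$ are bounded by $C(1+z^2)$, uniformly in $\nu$.

We begin by expanding $w(\hat t)$. We have $\hat\sigma\hat t=\zeta(\hat\vartheta_m)$, where $\zeta(\vartheta)=\xi(\vartheta)+\nu e^{h(\vartheta)-h(\vartheta_0)}$. At $\vartheta_0$, $D\zeta=\zeta Dh+Y$ with $Y=\mathcal O(1)$, and $1+|\nu|\le(1+|\zeta|)(1+|\xi|)$. By Lemma A.2, w.o.p.
$$
\hat t=\zeta+\zeta Dh'y+(1+|\zeta|)\mathcal O(T^{-1/2}).
$$
In particular $|\hat t-\zeta|\le(1+|\zeta|)/2$ w.o.p., so Taylor's formula and the bounds on $w'$ and $w''$ give
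$$
n_\nu w(\hat t)=f(\xi)+f_1(\xi)Dh'y+\mathcal O(T^{-1/2}). \tag{A.13}
$$
The exceptional event is negligible however large $\nu$ is. Indeed, solving $\hat\sigma\hat t=\zeta(\hat\vartheta_m)$ for $\nu$ gives $|\nu|\le T^C\|\epsilon\|(1+|\hat t|)$ whenever $\hat\sigma>0$. Hence $n_\nu w(\hat t)=\mathcal O(T^C)$ uniformly in $\nu$.

From (A.12) and (A.13),
$$
n_\nu E\{w(\hat t)u_m\}=E\{f(\xi)y\}+E\{f(\xi)(\xi^2-1)\}S_T+E\{f_1(\xi)yy'\}Dh+O(1/T). \tag{A.14}
$$
To evaluate the first term, let $s\ne t$ and $\xi_{st}=\xi-g_s\epsilon_s-g_t\epsilon_t$. Terms of the form $\epsilon_s\epsilon_t$ times a function not involving both variables have mean zero. Therefore
$$
\begin{aligned}
E\{\epsilon_s\epsilon_tf(\xi)\}&=g_sg_t\int_0^1\!\!\int_0^1E\{\epsilon_s^2\epsilon_t^2f''(\xi_{st}+\alpha g_s\epsilon_s+\beta g_t\epsilon_t)\}\,d\alpha\,d\beta\\
&=g_sg_t\{Ef''(\xi)+O(\max\nolimits_j|g_j|)\}.
\end{aligned}
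$$
Multiply by $\Lambda_{i,st}$ and sum. Since $\sum_{s,t}|\Lambda_{i,st}g_sg_t|\le C\ell$, (A.1) and (A.3) give
$$
E\{f(\xi)y\}=-S_T\,Ef''(\xi)+O(\ell T^{-1}\max\nolimits_j|g_j|). \tag{A.15}
$$

Next, $(\xi,T^{-1/2}DL_0)$ is the sum of the martingale differences $g_t\epsilon_t$ and $T^{-1/2}\epsilon_t(\Lambda_i\epsilon)_t$. Their conditional variances and covariances sum to
$$
1,\qquad T^{-1/2}g'\Lambda_i\epsilon=\mathcal O(\ell T^{-1/2}),\qquad T^{-1}\epsilon'\Lambda_i'\Lambda_j\epsilon=A_{ij}+\mathcal O(T^{-1/2}).
$$
Their fourth moments sum to $O(\max_tg_t^2+1/T)=o(1)$. By the martingale central limit theorem, $(\xi,T^{1/2}A^{1/2}y)$ converges to a standard normal vector along every sequence of values of $\vartheta_0$ in $K$. All its moments are bounded.

The functions $f,f'',f_1$ are locally equicontinuous and have a common polynomial bound. By the Arzelà–Ascoli theorem, the remaining expectations in (A.14) and (A.15) may thus be computed under this normal law, with an error in (A.14) that is $o(\ell/T)$ uniformly in $\nu$. Since $Ef''(Z)=E\{f(Z)(Z^2-1)\}$, the first two terms cancel, and
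$$
n_\nu E\{w(\hat t)u_m\}=S_T\,Ef_1(Z)+o(\ell/T).
$$
In the same way, $n_\nu Ew(\hat t)^2=n_\nu Ew(Z+\nu)^2+o(1)$. By (A.12), replacing $\gamma$ with $S_T$ in (A.11) costs $O(\ell T^{-2}/n_\nu)$. As $S_T=-\ell a/T+O(1/T)$, (a) follows.

*Proof of (b).* Let $\Psi$ be an even, bounded function that is positive for $|z|<z_0$ and negative for $|z|>z_0$. Then
$$
E\Psi(Z+\nu)=e^{-\nu^2/2}E\{\Psi(Z)\cosh\nu Z\}\le e^{-\nu^2/2}\cosh(\nu z_0)\,E\Psi(Z), \tag{A.16}
$$
with strict inequality for $\nu\ne0$.

The estimator $\tilde d$ corresponds to $w(z)=(1+z^2)^{-1}$. Here $w^2+2zw'=(1-4z^2)/(1+z^2)^2$ is such a function. The identity $E\{Z\cdot Zw(Z)\}=E\{w(Z)+Zw'(Z)\}$ gives $Ew(Z)^2=1/2$. Also $Ew(Z)=\sqrt{2\pi e}\,P(Z>1)>0.65$. Therefore
$$
\rho_w(0)=5Ew(Z)^2-4Ew(Z)<0 .
$$
By (A.16), $\rho_w$ is negative everywhere. It is continuous, and $n_\nu\rho_w(\nu)\to-4$ as $|\nu|\to\infty$ by dominated convergence. Hence $\sup_\nu n_\nu\rho_w(\nu)<0$. Since $a_1$ is bounded away from zero, (a) implies (b).

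*Proof of (c).* We have $\chi(\hat d_m)=\chi(d_0)+\mathcal O(T^{-1/2})$. On a stationary $K$, replacing the former by the latter changes the risk difference by $O(\ell T^{-2}/n_\nu)$. The two terms of (A.11) are then multiplied by $\chi(d_0)^2$ and $\chi(d_0)$. So $\rho_w$ is replaced by a quantity no larger than $\chi(d_0)\rho_w$, which proves the first claim.

On an arbitrary $K$, we have $Y=\mathcal O(\ell)$ and $D^2h=O(\ell^2)$. The expansions above then give
$$
w(\hat t)=w(\zeta)+\mathcal O(\ell T^{-1/2}),\qquad\gamma=S_T+\mathcal O(\ell^2T^{-3/2}),\qquad u_m=y+\mathcal O(\ell/T),
$$
and (A.15) gives $E\{w(\zeta)y\}=O(\ell/T)$. The risk difference is thus at most $C\{\chi(d_0)\ell^2+\ell\}T^{-2}$. Use this bound for $d_0>1/2-\varepsilon$ and the first claim for $d_0\le1/2-\varepsilon$, and let $\varepsilon\downarrow0$. ∎

#### A.4.4 Proof of Theorem 2.4

For $0\le\varepsilon\le1$, put $j_\varepsilon(z)=\int_0^1\alpha^\varepsilon e^{-\alpha^2z^2/2}d\alpha$. Integration by parts gives
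$$
zj_\varepsilon'(z)+(1+\varepsilon)j_\varepsilon(z)=e^{-z^2/2}. \tag{A.17}
$$
Also $j_\varepsilon\ge j_1\ge C^{-1}(1+z^2)^{-1}$ and $0\le j_0-j_\varepsilon\le\varepsilon$. The function $w_*=e^{-z^2/2}/j_0$ is a weight, and $0<w_*\le1$.

*Proof of (a).* By (A.17), $zw_*'=w_*(1-z^2-w_*)$, so
$$
w_*^2+2zw_*'=w_*(2-2z^2-w_*).
$$
The last factor equals 1 at zero. It decreases strictly to $-\infty$ on $z>0$, because $-w_*'\le z$ there. Hence (A.16) applies. We have two expressions for $E\{Zw_*'(Z)\}$: the one just derived, and $E\{(Z^2-1)w_*(Z)\}$ from Gaussian integration by parts. Adding them gives $2E\{Zw_*'(Z)\}=-Ew_*(Z)^2$. Thus $\rho_{w_*}(0)=0$, and (A.16) completes the proof.

*Proof of (b).* We follow Blyth's (1951) method. For $0<\varepsilon\le1$, draw $\alpha$ from the density $\varepsilon\alpha^{\varepsilon-1}$ on $(0,1)$ and then $\nu\sim N(0,\alpha^{-2}-1)$, independently of $\vartheta$. Restricting to $\alpha\in[1/4,1/2]$ shows that $J$ has prior mass at least $\varepsilon/C$.

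The density $f$ of $\nu+Z$ is proportional to $j_\varepsilon$. By (A.17) and the bounds following it,
$$
w_\varepsilon:=1+zf'/f=e^{-z^2/2}/j_\varepsilon-\varepsilon,\qquad\sup_z|w_\varepsilon-w_*|\le C\varepsilon .
$$
For this prior, the vector $\psi$ of Section A.4.2 is
$$
\psi=w_\varepsilon(\zeta)Dh+Yf'(\zeta)/f(\zeta).
$$
It has conditional mean zero, because $\int(zf)'=\int f'=0$. Its variance is
$$
\Xi=DhDh'\int w_\varepsilon^2f+V\int f'^2/f .
$$
The last integral is at most one, since $-f'/f$ is the conditional mean of $Z$ given $\nu+Z$. By Lemma A.4(i), $b'\Xi b=a_1^2\ell^2T^{-2}\{\int w_\varepsilon^2f+o(1)\}$.

Integration by parts also gives $\langle\rho_{w_*}(\nu)\rangle=\int(w_*^2-2w_*w_\varepsilon)f$. Combining (A.10) with Theorem 2.3(a), we obtain
$$
\liminf_{T\to\infty}\langle\mathcal E_T\rangle\ge-\int a_1^2\varpi\int(w_*-w_\varepsilon)^2f\ge-C\varepsilon^2 .
$$
A sequence with the two properties in (b) would satisfy $\limsup\langle\mathcal E_T\rangle\le-\varepsilon/C$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ this is a contradiction. ∎
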